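# Learning Quantum Boltzmann Machines from Local Statistics: No Fixed Order Is Computationally Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical Ising model on a known graph of bounded degree can be learned efficiently, to any accuracy and at any fixed temperature, from its marginals on a bounded number of spins. We prove that this is false for quantum Boltzmann machines unless P = NP. At one fixed temperature and maximum degree 12, for every $k$ it is NP-hard to estimate a single parameter to some accuracy depending only on $k$. This holds even when the learner receives the graph, all other parameters, and all $k$-qubit marginals to any inverse-polynomial precision. Efficient learners must therefore use observables whose weight grows as the target error shrinks. The proof shows that a generic transverse-field Ising chain satisfies no local Markov identity, and attaches this chain to a classical model that evaluates a formula on secret-shared data.

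## 1 Introduction

Many methods for fitting a graphical model use the data only through low-order statistics. For quantum models this is especially natural, since experiments often report expectations of few-qubit observables. There are two things to ask of such a summary: (1) whether it *determines* the parameters, and (2) whether the parameters can be *computed* from it in polynomial time. Following Jayakumar et al. (2026), we call statistics with the second property *computationally sufficient*.

We study the second question for quantum Boltzmann machines (Amin et al., 2018), the Gibbs states of Ising Hamiltonians with transverse fields. As is standard in Hamiltonian learning, the graph is known and has bounded degree, and the temperature is fixed.

**Learning from marginals.** Without transverse fields, both questions are easy. The marginal on a spin and its neighbors gives the conditional law of that spin, from which its parameters can be read off. The same order of statistics works for every target error $\varepsilon$.

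With transverse fields, two-qubit marginals still determine the parameters (Anshu et al., 2021). However, the polynomial-time algorithms that work at every temperature use observables of weight growing like $\log(1/\varepsilon)$ (Bakshi et al., 2024; Narayanan, 2024). To our knowledge it has been open whether any growth is needed:

> *Is some fixed order of statistics computationally sufficient for Gibbs states of bounded-degree quantum Hamiltonians?*

We show that the answer is no, unless P = NP.

**Failure of the Markov property.** The classical algorithm works because the neighbors of a spin screen it from the rest of the system. Non-commuting Gibbs states generally lack this property (Leifer and Poulin, 2008). That observation defeats one algorithm, but another exact identity among local expectations could take its place. We construct a chain of $O(k)$ qubits, attached to a distinguished spin $s$, for which no identity of weight $k$ relates the cases $s=+1$ and $s=-1$. By duality, there is an estimator of $s$, depending only on the spins that control the chain, which stays unbiased after conditioning on any $k$-qubit measurement.

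**Hiding a computation in a Gibbs state.** Reweighting the control spins with this estimator exactly cancels the effect of a field on $s$ in every $k$-qubit marginal. We build a classical Ising model that applies the reweighting if and only if a given formula is satisfiable. Its computation is secret-shared, so its local statistics can be predicted without deciding the formula. The same table of marginals then describes either an unsatisfiable formula and no field, or a satisfiable formula and a nonzero field.

### 1.1 Related Work

**Hardness of learning from sufficient statistics.** Bresler et al. (2014) and Montanari (2015) showed that recovering a classical model from its mean parameters is intractable. Their hardness comes from bounded-degree classical models, and disappears once marginals on whole neighborhoods are supplied. Jayakumar et al. (2026) learn Ising models of width $\gamma$ from statistics of order $O(\gamma+\log(1/\varepsilon))$ and ask for the least order that permits efficient learning. They also contrast the classical and quantum problems on known sparse graphs.

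**Quantum Hamiltonian learning.** At high temperature, the expectations of the Hamiltonian's own terms are computationally sufficient (Haah et al., 2022). Besides the algorithms cited above, Chen et al. (2025) give a local algorithm at arbitrary temperature, with a measurement radius that depends on the accuracy. Bairey et al. (2019) learn from local commutator equations, under a nondegeneracy condition. Artymowicz et al. (2024) give semidefinite programs in local expectations and prove convergence for commuting Hamiltonians.

**Locally simulatable computation.** Our secret sharing follows the probing model of Ishai et al. (2003) and the private sums of Chaum (1988). Broadbent and Grilo (2022) used local simulation to prove hardness of deciding whether quantum marginals are *consistent*. Our marginals are always close to those of a Gibbs state on the given graph. Encoding bits by phases of a spin system is familiar from hardness of counting (Sly, 2010). Risteski and Vuong (2026) prove cryptographic hardness for a different task on bounded-width Ising models, that of learning to sample.

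### 1.2 Our Contributions

**Absence of Local Markov Identities:** For generic parameters of a transverse-field chain, the function spaces generated by weight-$k$ observables under $s=+1$ and $s=-1$ intersect trivially. (Sec. 3)

**A Classical Model with Predictable Marginals:** We embed a secret-shared formula in an Ising model whose degree and temperature do not depend on $k$. (Sec. 4)

**Hardness at Every Order:** We give a deterministic reduction from 3SAT to learning one parameter from all $k$-qubit marginals. Efficient learning to error $\varepsilon$ needs weight $\Omega(\log\log\log(1/\varepsilon))$. This settles whether a fixed order suffices, but does not determine the optimal rate. (Sec. 5)

## 2 Notation and Background

For $y\in\{\pm1\}^L$ and $I\subseteq[L]$, we write $y_I=\prod_{j\in I}y_j$. The restriction of $y$ to $I$ is $y|_I$, and $y^{\oplus I}$ is $y$ with the coordinates in $I$ flipped. The symbol $\mathbb E$ without a subscript denotes the uniform average on the cube.

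The operator $T_\eta$ multiplies the monomial $y_I$ by $\eta^{|I|}$. It is self-adjoint, preserves averages, and acts separately on factors with disjoint variables.

Constants named $C$ or $C_1$ are absolute. In the technical sections, constants hidden by $O(\cdot)$ may depend on the fixed parameters $k,\beta,\alpha$.

### 2.1 Quantum Boltzmann Machines

Let $X_i,Z_i$ be the Pauli matrices on qubit $i$. The *weight* of a Pauli string is its number of non-identity factors.

**Definition 2.1 (Quantum Boltzmann machine).** A quantum Boltzmann machine (QBM) on a graph with $n$ vertices is the state $\rho=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$, where
$$H=-\sum_{\text{edges }ij}J_{ij}Z_iZ_j-\sum_i h_iZ_i-\sum_i\Gamma_iX_i$$
and all coefficients lie in $[-1,1]$.

**Definition 2.2 (Moment table).** A $(k,\tau)$-table of $\rho$ lists, for every Pauli string $P$ of weight at most $k$, a rational number within $\tau$ of $\operatorname{Tr}(P\rho)$.

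### 2.2 Expanders and Polymer Models

**Fact 2.3** (Gabber and Galil, 1981; see Hoory et al., 2006). For every perfect square $N$ there is an explicit 8-regular multigraph on $N$ vertices with second eigenvalue at most $5\sqrt2$. In particular, at least $0.46|S|$ edges leave each set $S$ of at most $N/2$ vertices.

A *polymer model* on a bounded-degree graph is a family of connected vertex sets $\gamma$, which we assume includes the singletons, with real weights $\omega(\gamma)$. Two polymers are *incompatible*, written $\gamma\nsim\gamma'$, if they intersect or are adjacent. The partition function $\Xi(\omega)$ sums $\prod\omega(\gamma)$ over all pairwise compatible families. A *cluster* $\mathcal C$ is a multiset of polymers whose incompatibility graph is connected, and $|\mathcal C|$ is the sum of their sizes.

**Fact 2.4** (Kotecký and Preiss, 1986; Helmuth et al., 2020; Jenssen et al., 2020). Suppose $\sum_{\gamma'\nsim\gamma}|\omega(\gamma')|e^{2|\gamma'|}\le|\gamma|$ for every $\gamma$. Then
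$$\Xi(\omega)=\exp\sum_{\mathcal C}\psi(\mathcal C),\qquad \sum_{\mathcal C\text{ meets }i}|\psi(\mathcal C)|e^{|\mathcal C|}\le1\quad\text{for every vertex }i.$$
Here $\psi(\mathcal C)$ is the product of the weights in $\mathcal C$, times a coefficient determined by its multiplicities and incompatibility graph. The clusters of size at most $R$ meeting a given vertex can be listed, with their coefficients, in $e^{O(R)}$ steps.

## 3 A Quantum Chain without Local Markov Identities

Fix $k\ge1$ and let $L=200k$. On a path of qubits $0,\dots,L$, define
$$K(a,J,\Gamma)=\sum_{j=0}^L a_jZ_j+J\sum_{j=0}^{L-1}Z_jZ_{j+1}+\Gamma\sum_{j=0}^LX_j .$$
A classical *control* $c_j\in\{\pm1\}$ selects one of two values $a_j^+,a_j^-$ for the field $a_j$. For $\theta=((a_j^\pm)_j,J,\Gamma)\in\mathbb R^{2L+4}$, put
$$K_\theta(c)=K\big((a_j^{c_j})_j,J,\Gamma\big),\qquad \Phi(c)=\exp K_\theta(c).$$
Since $a_j^{c_j}$ is affine in $c_j$, this is a QBM interaction in which the controls are qubits with no transverse field.

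We write $c=(s,y)$, where $s=c_0$ and $y\in\{\pm1\}^L$. Let $U_s(\theta)$ be the real span of the functions
$$y\longmapsto y_I\operatorname{Tr}\big(P\,\Phi(s,y^{\oplus I'})\big),\qquad |I|\le k,\quad |I'|\le k,\quad \operatorname{weight}(P)\le k.\tag{1}$$
These are unnormalized expectations of local observables. The flips $I'$ will account for noise on the controls.

If $\Gamma=0$, the positive function $\operatorname{Tr}(e^{-a_0^sZ_0}\Phi(s,y))$ does not depend on $s$, so it belongs to both spaces. This is the identity that a classical learner uses. Generically, nothing replaces it.

**Theorem 3.1 (No local Markov identity).** For all $\theta$ in an open dense subset of $\mathbb R^{2L+4}$, we have $U_+(\theta)\cap U_-(\theta)=\{0\}$.

**Corollary 3.2 (An estimator that cannot be screened).** There are a rational $\theta\in[-1,1]^{2L+4}$ and a function $g:\{\pm1\}^L\to\mathbb R$ such that
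$$\mathbb E[gf]=s\,\mathbb E[f]\qquad\text{for }s=\pm1\text{ and all }f\in U_s(\theta).\tag{2}$$
Moreover, $\|g\|_\infty\le\exp\exp\exp(Ck)$. For fixed $k$, the values of $g$ can be computed to $R$ bits in time polynomial in $R$.

Both statements are proved in Appendix A.

## 4 Hiding a Formula in a Classical Ising Model

We next build the system that drives the controls. A *not-all-equal* (NAE) clause forbids its three $\pm1$ arguments from being equal. Repeated arguments are allowed.

**Lemma 4.1 (Secret-shared formula).** Let $\varphi$ be a 3-CNF formula of size $\ell$ with $\#\varphi$ satisfying assignments, and let $w:\{\pm1\}^L\to\{0,\dots,2^R\}$. In polynomial time one can construct a set $\Psi$ of $O(\ell+R)$ NAE clauses with distinguished variables $\zeta,x_1,\dots,x_L$ and the following properties. A *solution* means a satisfying assignment of $\Psi$ with $\zeta=+1$.

1. The number of solutions with a given $x$ is proportional to $1+\#\varphi\cdot w(x)$.
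2. For any $q\le k$ clauses there is a set $A\subseteq[L]$ with $|A|\le q$ such that, in a uniformly random solution, the conditional law of their variables given $x$ depends only on $x|_A$. Both $A$ and this law are computable in polynomial time.

The proof is in Appendix B.

**The skeleton.** Represent each clause of $\Psi$ by a triangle, with one vertex for each argument. Add a vertex for each $x_j$, called *port* $j$, and one for $\zeta$, called the *anchor*. Join the vertices belonging to each variable in a cycle, with a new path of length $3R$ between consecutive ones. Let $V$ be the resulting vertex set.

Each cycle edge is a *constraint* asking for equal signs, and each triangle edge is one asking for opposite signs. One further constraint asks that the anchor be $+1$. Every vertex lies in at most four constraints.

**The Ising model.** Let $N\ge|V|^2$ be an odd square. Place a spin at each point of $V\times[N]$. Each *layer* $V\times\{i\}$ carries a copy of the constraints, and each *fiber* $\{v\}\times[N]$ carries the expander of Fact 2.3. Set $\mu(\sigma)\propto e^{-20\operatorname{cost}(\sigma)}$, where
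$$\operatorname{cost}(\sigma)=\#\{\text{violated layer constraints}\}+12\,\#\{\text{expander edges with unequal ends}\}.$$
This Ising model has degree at most 12. Its couplings and fields are integers of absolute value at most 960.

Let $p_j$ be the first spin in the fiber of port $j$. A port or triangle is *near* a set of spins if it is within skeleton distance $R$ of one of them. Each spin is near at most one port or triangle. We regard solutions $\xi$ as elements of $\{\pm1\}^V$ and write $\xi_S=\prod_{(v,i)\in S}\xi_v$.

**Lemma 4.2 (Local form of the moments).** Let $R$ be sufficiently large, with $N|V|\le e^R$. For solutions $\xi$ and sets $S$ of at most $k+L$ spins, there are numbers $\kappa_\xi(S)=O(1)$ such that:

1. For a uniformly random solution $\xi$,
$$\mathbb E_\mu[\sigma_S]=\mathbb E_\xi[\xi_S\,\kappa_\xi(S)]+O(N|V|e^{-R}).$$
2. The number $\kappa_\xi(S)$ depends on $\xi$ only through the triangles near $S$. It can be computed to $R$ bits in time $\operatorname{poly}(N)e^{O(R)}$.
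3. We have $\kappa_\xi(\emptyset)=1$. If port $j$ is not near $S$, then $\kappa_\xi(S\cup\{p_j\})=\eta\,\kappa_\xi(S)$. The number $\eta\in[1/2,2]$ depends only on $N$ and $R$, and is computable within the same time bound.

The proof is in Appendix C.

## 5 Hardness of Learning from Statistics of Any Fixed Order

We use the spins $p_1,\dots,p_L$ as controls $1,\dots,L$ of the chain, and add a new spin $s$ as control $0$. The field on $s$ is the only unknown parameter.

**Theorem 5.1 (Main theorem).** For every $k\ge1$ and rational $\beta\ge1000$ there is a rational $\varepsilon_k$ with
$$\beta\varepsilon_k\ge 1/\exp\exp\exp(Ck)$$
such that, for every fixed $\alpha\ge1$, the following promise problem is NP-hard under deterministic many-one reductions.

- **Input:** a graph on $n$ vertices of maximum degree 12; the exact coefficients of a QBM on this graph, except for one field $h_s$; and a $(k,n^{-\alpha})$-table of the QBM.
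- **Task:** decide whether $h_s=0$ or $h_s=\varepsilon_k$.

Hardness holds even if at most $200k+1$ qubits have a transverse field.

**Remark 5.2 (The obstacle is computational).** In our instances, $\operatorname{Tr}(Z_s\rho)=\tanh(\beta h_s+b_0)$, where $b_0\in[-1,1]$ is determined by the known coefficients. For large $n$, a single entry of the table therefore determines the answer.

**Remark 5.3 (Role of the hypotheses).** Without transverse fields, weight 13 is computationally sufficient at every fixed temperature. With them, weight 2 is sufficient at high temperature (Haah et al., 2022). Thus both non-commutativity and a lower bound on $\beta$ are needed.

The theorem also applies to learners that choose their own measurements.

**Corollary 5.4.** Unless $\mathrm{NP}\subseteq\mathrm{BQP}$, no polynomial-time quantum algorithm that accesses at most $k$ qubits of each copy of $\rho$ can estimate $h_s$ to within $\varepsilon_k/3$ with probability $2/3$. The qubits may be chosen adaptively and measured jointly across copies.

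Appendix D proves the theorem and the corollary.

## 6 Discussion and Limitations

Unless P = NP, no fixed order of statistics supports efficient learning of bounded-degree quantum Hamiltonians to arbitrary accuracy. In particular, no polynomial-time relaxation over marginals of a fixed size can be consistent for all such Hamiltonians.

The necessary weight lies between our $\Omega(\log\log\log(1/\varepsilon))$ and the $O(\log(1/\varepsilon))$ of Bakshi et al. (2024). We do not close this gap. Our loss comes from the determinant estimate in Corollary 3.2, and any better bound on $\|g\|_\infty$ would carry over to Theorem 5.1.

The result concerns worst-case instances, and these contain expanders. It leaves open the same question for lattices of fixed dimension. We have not optimized the constants 12 and 1000.

## References

- M. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy, R. Melko. Quantum Boltzmann machine. *Phys. Rev. X*, 2018.
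- A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar. Sample-efficient learning of interacting quantum systems. *Nature Physics*, 2021.
- A. Artymowicz, H. Fawzi, O. Fawzi, S. Scalet. Certified algorithms for quantum Hamiltonian learning via energy-entropy inequalities. Preprint, 2024.
- E. Bairey, I. Arad, N. Lindner. Learning a local Hamiltonian from local measurements. *Phys. Rev. Lett.*, 2019.
- A. Bakshi, A. Liu, A. Moitra, E. Tang. Learning quantum Hamiltonians at any temperature in polynomial time. *STOC*, 2024.
- G. Bresler, D. Gamarnik, D. Shah. Hardness of parameter estimation in graphical models. *NeurIPS*, 2014.
- A. Broadbent, A. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *SIAM J. Comput.*, 2022.
- D. Chaum. The dining cryptographers problem. *J. Cryptology*, 1988.
- C.-F. Chen, A. Anshu, Q. Nguyen. Learning quantum Gibbs states locally and efficiently. Preprint, 2025.
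- O. Gabber, Z. Galil. Explicit constructions of linear-sized superconcentrators. *JCSS*, 1981.
- J. Haah, R. Kothari, E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. *FOCS*, 2022.
- T. Helmuth, W. Perkins, G. Regts. Algorithmic Pirogov–Sinai theory. *Probab. Theory Relat. Fields*, 2020.
- S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.
- A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov, S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.
- M. Jenssen, P. Keevash, W. Perkins. Algorithms for #BIS-hard problems on expander graphs. *SIAM J. Comput.*, 2020.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
- R. Kotecký, D. Preiss. Cluster expansion for abstract polymer models. *Comm. Math. Phys.*, 1986.
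- M. Leifer, D. Poulin. Quantum graphical models and belief propagation. *Annals of Physics*, 2008.
- A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.*, 2015.
- S. Narayanan. Improved algorithms for learning quantum Hamiltonians, via flat polynomials. Preprint, 2024.
- A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

## A Proofs of Theorem 3.1 and Corollary 3.2

We first show that each control configuration has energy levels that are not rational combinations of those of the other configurations. A count of transcendence degrees then forces every function in $U_+\cap U_-$ to have small support. Finally, a symmetry of the parameter space rules out nonzero functions of small support.

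Let $b=\sum_{i\le2k}\binom{L+1}{i}$, so that $b\le(e(L+1)/2k)^{2k}<274^{2k}$. For each $s$ there are at most $D:=3^kb^3$ functions in (1), and
$$4D^3b^2=4\cdot27^kb^{11}<4\cdot2^{183k}<2^L.\tag{3}$$

### A.1 Independence of Energy Levels

For $z\in\{\pm1\}^{L+1}$, consider a point $(a,J,0)$ at which the diagonal entry of $K$ indexed by $z$ differs from all the others. Near that point, the entry continues to an analytic eigenvalue $E_z(a,J,\Gamma)$. Let $\partial=\prod_{j=0}^L\partial/\partial a_j$.

**Claim A.1.** The function $\partial E_z$ does not vanish identically near any such point.

*Proof.* The perturbation series of a simple eigenvalue (Kato, 1966) has the form $E_z=\sum_r\Gamma^re_{z,r}(a,J)$. The coefficients $e_{z,r}$ are rational functions that do not depend on the base point.

Suppose $\partial E_z$ vanishes near one base point. Then every $\partial e_{z,r}$ is the zero rational function. Hence $\partial E_z$ also vanishes near $(a,J,\Gamma)=(z,0,0)$, where $E_z$ is the largest eigenvalue $E_{\max}$.

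For $\Gamma>0$, the matrix $K$ is irreducible with nonnegative off-diagonal entries. By Perron–Frobenius, $E_{\max}$ is simple, and thus analytic, on this entire half-space. So $\partial E_{\max}=0$ there. Integrating over a unit cube gives
$$\sum_{v\in\{0,1\}^{L+1}}(-1)^{|v|}E_{\max}(a+v,J,\Gamma)=0.$$
By continuity, this also holds at $\Gamma=0$.

Take $\Gamma=0$, $\sum_ja_j=-1/2$, and $J$ large. Then $E_{\max}(a+v,J,0)=JL+\big||v|-1/2\big|$. This is an affine function of $v$ plus the indicator of $v=0$. Its alternating sum is $1$, a contradiction. ∎

Consider the dimensions of $U_+$, $U_-$ and $U_++U_-$, together with the dimensions of the restrictions of $U_+$ to all subsets of the cube. Call $\theta$ *generic* if each of these attains its maximum over $\mathbb R^{2L+4}$. Each is the rank of a matrix with analytic entries, so the generic points form an open set of full measure.

**Claim A.2.** There is a generic $\theta$ with the following properties.

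1. For every $c$, no eigenvalue of $K_\theta(c)$ lies in the $\mathbb Q$-span of the eigenvalues of the matrices $K_\theta(c')$ with $c'\ne c$.
2. Let $\mathbb F$ be the field generated by the entries of the spectral projectors of all the $K_\theta(c)$, and let $W$ be the $\mathbb Q$-span of all their eigenvalues. The numbers $e^w$, $w\in W$, are linearly independent over $\mathbb F$.

*Proof.* Work in a small ball around a point with $\Gamma=0$ at which every $K_\theta(c)$ has simple spectrum. There the eigenvalues are analytic in $\theta$.

The operator $\prod_j\partial/\partial a_j^{c_j}$ annihilates each eigenvalue of $K_\theta(c')$ for $c'\neq c$, since that matrix omits one of these variables. By Claim A.1, it annihilates no eigenvalue of $K_\theta(c)$. Thus none of the countably many relations forbidden by property 1 holds identically, and each holds only on a null set. Choose a generic $\theta$ outside these sets.

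Now replace $\theta$ by $\lambda\theta$ with $\lambda>0$. This preserves property 1 and the countable field $\mathbb F$. The minors witnessing genericity are analytic in $\lambda$ and nonzero at $\lambda=1$. There are countably many nontrivial finite sums $\sum_wq_we^{\lambda w}$ with $q_w\in\mathbb F$ and $w\in W$, and each has finitely many real zeros. So all but countably many $\lambda$ work. ∎

### A.2 Proof of Theorem 3.1

Fix $\theta$ as in Claim A.2, and let $f\in U_+\cap U_-$.

**The support of $f$ is small.** Express $f$ as a combination of the functions (1), once for each $s$. Let $\mathbb K_0$ be obtained by adjoining these at most $2D$ coefficients to $\mathbb F$.

Let $\Lambda_s(y)$ be the set of eigenvalues of the matrices $K_\theta(s,y')$ with $y'$ within Hamming distance $k$ of $y$. Spectral decomposition gives
$$f(y)=\sum_{E\in\Lambda_+(y)}q^+_{y,E}\,e^E=\sum_{E\in\Lambda_-(y)}q^-_{y,E}\,e^E,\qquad q^\pm_{y,E}\in\mathbb K_0.\tag{4}$$

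Take points $y_1,\dots,y_r$ in the support of $f$ at pairwise distances greater than $2k$. Let $W_0=\{0\}$, let $W_i$ be the $\mathbb Q$-span of $\Lambda_\pm(y_1),\dots,\Lambda_\pm(y_i)$, and put $\mathbb K_i=\mathbb K_0(e^w:w\in W_i)$. We claim that
$$\operatorname{trdeg}(\mathbb K_i/\mathbb K_{i-1})\le\dim W_i-\dim W_{i-1}-1.\tag{5}$$

Let $w_1,\dots,w_m$ be a basis of a complement of $W_{i-1}$ in $W_i$. The field $\mathbb K_i$ is algebraic over $\mathbb K_{i-1}(e^{w_1},\dots,e^{w_m})$. If (5) fails, these $m$ exponentials are algebraically independent over $\mathbb K_{i-1}$. Exponentials of elements from distinct cosets of $W_{i-1}$ in $W_i$ are then linearly independent over $\mathbb K_{i-1}$. So, when we subtract the two sums in (4) at $y=y_i$, the terms in each coset cancel among themselves.

The Hamming balls of radius $k$ around $y_1,\dots,y_i$ are disjoint. By property 1, no coset therefore meets both $\Lambda_+(y_i)$ and $\Lambda_-(y_i)$. Each sum in (4) must then be zero, contradicting $f(y_i)\ne0$. This proves (5).

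By property 2, the exponentials of a basis of $W_r$ are algebraically independent over $\mathbb F$. Summing (5) gives
$$\dim W_r\le\operatorname{trdeg}(\mathbb K_r/\mathbb F)\le2D+\dim W_r-r.$$
Hence $r\le2D$. Taking a maximal family $y_1,\dots,y_r$, we see that the support $Y$ of $f$ has size at most $2Db$.

**The support of $f$ is empty.** We adapt the translate-counting proof of the uncertainty principle on finite groups. For a subset $Y'$ of the cube, let $d(Y')$ be the maximum, over all parameters, of the dimension of $U_+$ restricted to the complement of $Y'$.

For $j\ge1$, exchanging $a_j^+$ and $a_j^-$ replaces each function $v(y)$ in (1) by $\pm v(y^{\oplus\{j\}})$. Thus $d(Y')$ is invariant under translating $Y'$ by coordinate flips.

Suppose $f\ne0$. Since $\theta$ is generic, $d(Y)<d(\emptyset)$. The same inequality holds for every translate of $Y$, so each translate contains the support of a nonzero element of $U_+(\theta)$.

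Each of the $2^L$ translates meets at most $|Y|^2$ of them. We can therefore choose at least $2^L/|Y|^2$ disjoint translates. The corresponding functions are linearly independent, which gives $2^L\le D|Y|^2\le4D^3b^2$. This contradicts (3).

We have shown that $\dim(U_++U_-)=\dim U_++\dim U_-$ at one generic point. The same equality then holds at every generic point. ∎

### A.3 Proof of Corollary 3.2

At a generic point, $f_++f_-\mapsto\mathbb Ef_+-\mathbb Ef_-$ is a well-defined linear functional on $U_+\oplus U_-$. We represent it by a function $g$ and bound $g$ using Cramer's rule.

Let $d\le2D$ be the generic dimension of $U_++U_-$. Form the matrix whose rows are the functions (1) for both values of $s$. Fix a $d\times d$ minor $\Delta(\theta)$ that is not identically zero.

For complex $\theta$ with coordinates of modulus at most 1, each entry has modulus at most $2^{L+1}e^{3L+2}\le e^{5L}$. On this set,
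$$|\Delta(\theta)|\le M:=\lceil d!\,e^{5Ld}\rceil\le\exp\exp(C_1k).$$

On a real line through the origin, $\Delta$ is a sum of at most $d!\,2^{(L+1)d}\le M$ exponentials. By the Vandermonde determinant, a nonzero such sum vanishes at the origin to order less than $M$. So the lowest nonzero homogeneous part $\Delta_m$ of the Taylor series of $\Delta$ has degree $m<M$.

The polynomials $\operatorname{Tr}(PK_\theta(c)^j)$ have integer coefficients, and hence so does $m!\,\Delta_m$. This polynomial is nonzero at some point of $\{0,\dots,m\}^{2L+4}$. Dividing that point by $M$ gives $\theta_1\in[0,1]^{2L+4}$ with $|\Delta_m(\theta_1)|\ge\delta:=M^{-2M}$. For $0<\lambda\le1/2$, Cauchy's estimates give
$$|\Delta(\lambda\theta_1)|\ge\delta\lambda^m-2M\lambda^{m+1}.$$
At $\lambda=\delta/(4M)$, the right side exceeds $e^{-M^3}$. Choose a nearby rational generic $\theta\in[-1,1]^{2L+4}$ with $|\Delta(\theta)|\ge e^{-M^3}$.

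The functions indexing the rows of the minor form a basis of $U_+\oplus U_-$. Solve the $d$ equations (2) for this basis, with $g$ supported on the columns of the minor. By linearity, (2) then holds for all $f$. Cramer's rule gives $\|g\|_\infty\le2^LMe^{M^3}$, which is the claimed bound.

Each value of $g$ is a fixed rational function of entries of exponentials of fixed rational matrices. It can therefore be computed to $R$ bits in polynomial time. ∎

## B Proof of Lemma 4.1

We write a circuit as equations over $\mathbb F_2$, split its variables into additive shares, and check each equation by a private sum. We identify a bit $v$ with the sign $(-1)^v$.

**Equations.** Consider a circuit with inputs $x$ and $u=(u_0,u_1,u_2)$. Here $u_0$ is a bit, $u_1$ is an assignment for $\varphi$, and $u_2$ is an $R$-bit integer. The circuit accepts if $u=0$, or if $u_0=1$, $\varphi(u_1)$ holds, and $u_2<w(x)$. It needs $O(\ell+R)$ NAND gates and accepts exactly $1+\#\varphi\cdot w(x)$ values of $u$.

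Introduce a *secret* variable for each input and gate. Impose $v''+vv'+1=0$ for each gate with inputs $v,v'$ and output $v''$. Add equations requiring the output to be 1 and the secret copy of $x_j$ to equal a *public* variable $x_j$.

**Shares and cells.** Replace each secret variable by a sum of $2k+1$ shares, and expand without combining terms. Each equation becomes $\sum_{e=1}^my_e=0$, with $k<m\le(2k+2)^2$. Each term $y_e$ is either one public variable or a product of at most two shares.

For each equation introduce new bits $r_{ef}=r_{fe}$ for $e\ne f$. Replace the equation by the $m$ *cells*
$$y_e+\sum_{f\ne e}r_{ef}=0,\qquad e\in[m].$$
On a complete graph, the linear map from edge labels to vertex sums has as its image exactly the vectors of even weight. Thus the cells are solvable exactly when the equation holds, and then the number of choices of $r$ is always the same.

**Clauses.** Check each cell by its own constant-size NAND circuit, with $\zeta$ representing the bit 0. The relation $v''=\operatorname{NAND}(v,v')$ is equivalent to
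$$\operatorname{NAE}(v,v',v'')\wedge\operatorname{NAE}(v,\zeta,v'')\wedge\operatorname{NAE}(v',\zeta,v'').$$
The clause $\operatorname{NAE}(v,\zeta,\zeta)$ forces an output $v$ to be 1. The new gate variables are uniquely determined, so part 1 follows.

**Simulation.** The variables in $q\le k$ clauses are functions of the variables in at most $q$ cells. These cells contain at most $q$ public variables, which define $A$, and at most $2k$ shares. Given $x$ and all the secrets, those shares are independent uniform bits.

Now condition on $x$ and all shares. The labels $r$ of different equations are independent. Fix one equation, and let $\mathcal E\subsetneq[m]$ index its observed cells. Take any labeling of the edges incident to $\mathcal E$ that satisfies these cells. The remaining demands on $[m]\setminus\mathcal E$ sum to
$$\sum_{f\notin\mathcal E}\Big(y_f+\sum_{e\in\mathcal E}r_{ef}\Big)=\sum_{f\notin\mathcal E}y_f+\sum_{e\in\mathcal E}y_e=0.$$
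They can therefore be met using edges inside $[m]\setminus\mathcal E$.

A projection of the uniform law on an affine space is uniform on its image. So the observed labels are uniform subject only to the observed cells. This describes the required law using only $x|_A$, and it can be enumerated in constant time. ∎

## C Proof of Lemma 4.2

We decode each fiber by majority and treat the disagreeing spins as polymers. The cluster expansion shows that the decoded assignment is a nearly uniform solution, and that the effect of the polymers is local.

**Polymer representation.** For $\xi\in\{\pm1\}^V$, let $B(\xi)$ be its set of violated constraints. It contains one or three edges of every triangle. Call a set of constraints *regular* if it consists of exactly one edge from each triangle. Then $B(\xi)$ is regular exactly when $\xi$ is a solution.

Given $\sigma$, let $\xi$ be its fiberwise majority, and let $\mathcal D$ be the set of spins that disagree with $\xi$. Then
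$$\operatorname{cost}(\sigma)=N|B(\xi)|+\delta_{B(\xi)}(\mathcal D).$$
Here $\delta_B(\mathcal D)$ counts 12 for each expander edge leaving $\mathcal D$. For each layer constraint with exactly one spin in $\mathcal D$, it also counts $-1$ if the constraint belongs to $B$ and $+1$ otherwise. This definition makes sense for every set $B$, and $\delta_B$ is additive over the connected components of $\mathcal D$.

Let the polymers be the connected sets of spins that occupy at most half of each fiber. By Fact 2.3, a polymer satisfies $\delta_B(\gamma)\ge(12\cdot0.46-4)|\gamma|\ge|\gamma|$. Give it weight $\omega_B(\gamma)=e^{-20\delta_B(\gamma)}$. At most $(12e)^j$ connected sets of size $j$ contain a given spin $i$, so
$$\sum_{\gamma\ni i}\omega_B(\gamma)e^{3|\gamma|}\le\sum_{j\ge1}e^{-13.5j}<10^{-5}.\tag{6}$$
A polymer incompatible with $\gamma$ contains one of at most $13|\gamma|$ spins. Hence Fact 2.4 applies to $\omega_B$, and to any weights obtained from it by changing signs.

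Write $\Xi_B=\Xi(\omega_B)$, and let $\nu_B$ be the associated law of the union $\mathcal D$ of a compatible family. For a fiber $\mathcal F$, separating the polymers that meet $\mathcal F$ from the rest gives
$$\mathbb E_{\nu_B}e^{3|\mathcal D\cap\mathcal F|}\le\prod_{\gamma\text{ meets }\mathcal F}\big(1+\omega_B(\gamma)e^{3|\gamma|}\big)\le e^N.$$
By Markov's inequality, $\mathcal D$ occupies less than half of every fiber except with probability $|V|e^{-N/2}$. Consequently, the total weight of the configurations with majority $\xi$ is
$$e^{-20N|B(\xi)|}\,\Xi_{B(\xi)}\,\big(1-O(|V|e^{-N/2})\big).\tag{7}$$
Given $\xi$, the law of $\mathcal D$ is within $|V|e^{-N/2}$ of $\nu_{B(\xi)}$ in total variation.

**Solutions have nearly equal weights.** Let $B$ be regular. Discarding clusters of size greater than $R$ changes $\log\Xi_B$ by at most $N|V|e^{-R}$. Each remaining cluster meets the fibers of at most one triangle. Those that meet none have weights independent of $B$.

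The radius-$R$ neighborhood of a triangle consists of the triangle and two identical paths at each corner. Its rotations permute the clusters meeting the triangle and act transitively on the three choices of violated edge. The total contribution of these clusters is therefore also independent of $B$. So the values of $\log\Xi_B$ for regular $B$ differ by at most $2N|V|e^{-R}$.

**Non-solutions are negligible.** If $\xi$ is not a solution, then $B(\xi)$ consists of a regular set $B_0$ and $u\ge1$ further constraints. A cluster whose weight differs under these two sets must meet one of at most $2u$ fibers. Fact 2.4 gives
$$|\log\Xi_{B(\xi)}-\log\Xi_{B_0}|\le4uN.$$
A solution exists by Lemma 4.1. By (7), all non-solutions together have probability $O(2^{|V|}e^{-16N})$. Since $N\ge|V|^2$ and $|V|\ge R$, the majority assignment is within $O(N|V|e^{-R})$ of a uniformly random solution.

**Moments.** We have $\sigma_S=\xi_S(-1)^{|\mathcal D\cap S|}$. Put $B=B(\xi)$ and $\omega_B^S(\gamma)=(-1)^{|\gamma\cap S|}\omega_B(\gamma)$. Let $\psi_B^S$ and $\psi_B$ be the corresponding cluster weights. Then
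$$\mathbb E_{\nu_B}(-1)^{|\mathcal D\cap S|}=\frac{\Xi(\omega_B^S)}{\Xi(\omega_B)}=\exp\sum_{\mathcal C\text{ meets }S}\big(\psi_B^S(\mathcal C)-\psi_B(\mathcal C)\big).$$
Define $\kappa_\xi(S)$ by restricting this sum to $|\mathcal C|\le R$. The exponent changes by at most $2|S|e^{-R}$, which proves part 1.

The retained clusters lie within distance $R-1$ of $S$. Together with the enumeration bound in Fact 2.4, this proves part 2.

If port $j$ is not near $S$, no retained cluster meets both $S$ and $p_j$. So $\kappa_\xi$ factors as in part 3, with $\eta=\kappa_\xi(\{p_j\})$. The radius-$R$ neighborhood of every port is a path with no violated constraint, so $\eta$ depends only on $N$ and $R$. Finally, (6) gives $\nu_B(p_j\in\mathcal D)<10^{-5}$, and thus $\eta\in[1/2,2]$ for large $R$. ∎

## D Proofs of Theorem 5.1 and Corollary 5.4

We express each moment as the average of a computable function of $x$ over a random solution. Undoing the noise on the ports places this function in $U_s$. Identity (2) then shows that the reweighting and the field cancel.

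**The instance.** Take $\theta$ and $g$ from Corollary 3.2, and let $M_g=3^L\max\{1,\|g\|_\infty\}$. Choose a rational $\varepsilon_k$ with
$$\frac1{4M_g}\le\beta\varepsilon_k\le\frac1{2M_g},$$
and put $t=\tanh(\beta\varepsilon_k)$. The bound in the theorem follows after increasing $C$.

Let $\varphi$ have size $\ell$, which we may assume is large, and set $R=\lceil(4\alpha+6)\log_2\ell\rceil$. Lemma 4.1 gives an integer bound $v=O(\ell R)$ on $|V|$ that does not depend on $w$. Set $N=(2v+1)^2$. This determines $\eta$. Define
$$F=T_{1/\eta}\,g.$$
Since $\eta\ge1/2$, we have $\|F\|_\infty\le M_g$ and hence $|tF|\le1/2$. Compute integers $w(x)$ within 1 of $2^{R-1}(1-tF(x))$, and construct $\Psi$ and $\mu$.

Let $-\beta H$ be the sum of the Ising log-weight of $\mu$ (without its constant term), the controlled chain $K_\theta(s,\sigma_{p_1},\dots,\sigma_{p_L})$, and $\beta h_sZ_s$. All coefficients of $H$ are rational and lie in $[-1,1]$. The spins $p_j$ have degree at most 11 and the chain qubits at most 3, so the maximum degree remains 12.

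Define the hidden field by
$$h_s=\begin{cases}0&\text{if }\varphi\text{ is unsatisfiable},\\ \varepsilon_k&\text{if }\varphi\text{ is satisfiable}.\end{cases}$$
It remains to compute a valid table without knowing which case holds.

The number of qubits is $n=O((\ell R)^3)\le\ell^4$. Below, $\approx$ denotes equality up to $O(n2^{-R})$, which is $o(n^{-\alpha})$.

**Reduction to functions of $x$.** With $t_s=\tanh(\beta h_s)$ and $\sigma_p=(\sigma_{p_1},\dots,\sigma_{p_L})$, the Gibbs state is proportional to
$$\sum_{\sigma,s}\mu(\sigma)(1+t_ss)\,|\sigma,s\rangle\langle\sigma,s|\otimes\Phi(s,\sigma_p).$$
A Pauli string with an $X$ or $Y$ outside the chain has expectation zero. Every other string of weight at most $k$ has the form $\mathcal O=s^e\sigma_S\otimes P$, with $e\in\{0,1\}$, $|S|\le k$ and $\operatorname{weight}(P)\le k$. Its expectation is $\mathcal M(\mathcal O)/\mathcal M(\mathrm{Id})$, where
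$$\mathcal M(\mathcal O)=\sum_{s=\pm1}s^e(1+t_ss)\,\mathbb E_\mu[\sigma_SQ_s(\sigma_p)],\qquad Q_s(y)=\operatorname{Tr}(P\Phi(s,y)).\tag{8}$$

Let $A_0$ be the set of ports near $S$. For $I_0\subseteq A_0$, define
$$r_{I_0}(x)=\mathbb E_\xi\big[\xi_S\,\kappa_\xi(S\,\triangle\,\{p_j:j\in I_0\})\ \big|\ x\big].$$
A spin near port $j$ has skeleton value $x_j$ and is near no triangle. To every other spin of $S$, assign the clause whose triangle is near it, if there is one, and otherwise any clause containing its variable. This selects at most $k-|A_0|$ clauses.

By Lemma 4.2(2), the quantity being averaged depends only on $x|_{A_0}$ and the variables of those clauses. By Lemma 4.1(2), all the functions $r_{I_0}$ are efficiently computable and depend only on $x|_A$, for one set $A\supseteq A_0$ with $|A|\le k$.

Expand $Q_s(y)=\sum_I\widehat Q_s(I)y_I$. Parts 1 and 3 of Lemma 4.2 give
$$\mathbb E_\mu[\sigma_SQ_s(\sigma_p)]\approx\mathbb E_\xi[u_s(x)],\qquad u_s(x):=\sum_{I\subseteq[L]}\widehat Q_s(I)\,\eta^{|I\setminus A_0|}\,x_I\,r_{I\cap A_0}(x).\tag{9}$$

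**Claim D.1.** We have $\mathbb E[Fu_s]=s\,\mathbb E[u_s]$.

*Proof.* For $I_1\subseteq A$, let
$$Q_{s,I_1}(x)=\sum_{I_2\subseteq[L]\setminus A}\widehat Q_s(I_1\cup I_2)\,x_{I_2}=2^{-|A|}\sum_{I'\subseteq A}(x^{\oplus I'})_{I_1}\,Q_s(x^{\oplus I'}).$$
Grouping the terms of (9) by $I\cap A$ shows that $u_s=\sum_{I_1\subseteq A}v_{I_1}\cdot T_\eta Q_{s,I_1}$, for some functions $v_{I_1}$ of $x|_A$. The two factors in each term have disjoint variables, so
$$T_{1/\eta}u_s=\sum_{I_1\subseteq A}(T_{1/\eta}v_{I_1})\,Q_{s,I_1}.$$
This is a combination of the functions $x_IQ_s(x^{\oplus I'})$ with $I,I'\subseteq A$, and hence lies in $U_s$. By (2),
$$\mathbb E[Fu_s]=\mathbb E[g\,T_{1/\eta}u_s]=s\,\mathbb E[T_{1/\eta}u_s]=s\,\mathbb E[u_s].\qquad∎$$

**The table.** Define $\widehat{\mathcal M}(\mathcal O)=\sum_ss^e\,\mathbb E[u_s]$.

*Case 1: $\varphi$ is unsatisfiable.* Then $t_s=0$, and $x$ is uniform by Lemma 4.1(1). Equations (8) and (9) give $\mathcal M(\mathcal O)\approx\widehat{\mathcal M}(\mathcal O)$.

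*Case 2: $\varphi$ is satisfiable.* Then $t_s=t$. By Lemma 4.1(1), the density of $x$ with respect to the uniform law is $(1-tF(x))/(1-t\,\mathbb EF)+O(2^{-R})$. Claim D.1 gives
$$\mathcal M(\mathcal O)\approx\sum_ss^e\,\frac{(1+ts)(1-ts)}{1-t\,\mathbb EF}\,\mathbb E[u_s]=\frac{1-t^2}{1-t\,\mathbb EF}\,\widehat{\mathcal M}(\mathcal O).$$

The last prefactor does not depend on $\mathcal O$ and lies in $[1/2,2]$. Also, $\widehat{\mathcal M}(\mathrm{Id})=\sum_s\mathbb E[\operatorname{Tr}\Phi(s,\cdot)]$ is a positive constant independent of $\varphi$. In both cases, therefore,
$$\operatorname{Tr}(\mathcal O\rho)\approx\widehat{\mathcal M}(\mathcal O)/\widehat{\mathcal M}(\mathrm{Id}).$$

There are $O(n^k)$ such ratios. Each can be computed to error $O(2^{-R})$ in time $\operatorname{poly}(n)e^{O(R)}=\operatorname{poly}(\ell)$. For large $\ell$ they give a $(k,n^{-\alpha})$-table in both cases. Deciding the value of $h_s$ from this instance decides $\varphi$, which proves Theorem 5.1. ∎

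**Proof of Corollary 5.4.** Suppose such a learner uses at most $n^c$ copies, and apply Theorem 5.1 with $\alpha=c+1$. From the table, a quantum computer can prepare any requested $k$-qubit marginal to trace distance $O(n^{-\alpha})$. Substituting these states for the true ones, one copy at a time, changes the learner's output law by $O(1/n)$ in total variation. Comparing its estimate with $\varepsilon_k/2$ then decides 3SAT with bounded error. ∎
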